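# Tail Similarity Guarantees for Combined Anomaly Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are combined in the hope that the ensemble is more accurate than its members. Davidow and Matteson cluster detectors by copula quadrant similarity, average the ranks within each cluster, and take the maximum across clusters. We ask: when does an ensemble keep its members' similarity to the ground truth? We use the count component of their measure, let the anomaly fraction tend to zero, and assume jointly regularly varying scores.

We give an exact formula for the share of accuracy that an ensemble retains against every ground truth. Up to tail equivalence, weighted harmonic means of ranks are the only ensembles that never fall below their worst member. Maxima of such means, suitably weighted, are the only optimal ensembles across clusters.

The arithmetic mean fails in a natural model. In a Student $t$ cluster of any size $m\ge2$, it tracks the shared scale better than one detector if $1\le\nu<2$, equally well if $\nu=2$, and worse if $\nu>2$. The failure also holds for the ground truth of Davidow and Matteson's simulation. There the limiting precision of their ensemble is below 0.605, while that of the harmonic mean exceeds 0.986.

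## 1 Introduction

Without labels an ensemble cannot be validated, so the choice of a combination rule must rest on guarantees. Davidow and Matteson (2021) measure the agreement of two detectors in the upper quadrant of their copula. They group detectors that agree, and average ranks within each group to strengthen its signal.

Their measure also applies to a detector and the ground truth, where its count component is a monotone function of precision among the top ranks. One can therefore ask whether averaging preserves the quantity that motivated the clusters, and which rules always do.

**Related Methods.** Maxima of averages are standard in outlier ensembles (Aggarwal and Sathe, 2015). Summing reciprocal ranks is popular on empirical grounds, in retrieval (Cormack et al., 2009) and in anomaly detection (Rayana and Akoglu, 2016). Bedő and Ong (2016) justify the geometric mean by its correlation with the input rankings, which does not involve a ground truth. Guarantees that an average beats its members rely on a convex loss (Mattei and Garreau, 2025), and precision after re-ranking is not convex in the scores.

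The closest theory concerns the harmonic mean $p$-value (Wilson, 2019). Convex combinations of regularly varying standard Pareto variables keep their tail constant (Barbe et al., 2006). Chakraborty et al. (2025) show that this calibration property characterizes the harmonic mean among homogeneous combination tests. Their criterion is the null level, which is irrelevant here because an ensemble is re-ranked. We use the same framework, together with the $L^1$ description of tail dependence (Janßen et al., 2023).

**Our Approach.** We treat the ground truth as one more score, first arbitrary and then given by a model. Our contributions are:

(i) the exact worst-case guarantee of every regular ensemble, and all the ensembles that maximize it;

(ii) a transition at two degrees of freedom for the mean rank in Student $t$ clusters;

(iii) the identity in law behind the failure: for $\nu>2$, every weighted sum of independent copies of $|Z|^{-\nu}$, with $Z$ standard normal, is a scale mixture of one copy.

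Proofs are in the Appendix.

## 2 Copula Definitions

### 2.1 Similarity to the Ground Truth

A *score* is a real random variable, with large values indicating anomalies and ties broken at random. For a score $Y$ with uniform rank $U$, put $X_Y=1/(1-U)$. This is the reciprocal of the rank counted from the top, and $P(X_Y>x)=1/x$ for $x\ge1$.

A ground truth is a score $T$ whose top fraction $1-q$ are the anomalies. The precision of $Y$ at that fraction, which equals its recall, is
$$\chi_q(T,Y)=x\,P(X_T>x,\ X_Y>x),\qquad x=1/(1-q).$$
We write $\chi(T,Y)$ for its limit as $q\uparrow1$.

The count component $\theta_{\rm frac}(q)$ of the quadrant similarity matches this probability to the survival Clayton copula, by solving $\chi_q=(2-(1-q)^\theta)^{-1/\theta}$. Its limit is $-1/\log_2\chi$, which increases with $\chi$. We call two scores *tail equivalent* if their $\chi$ equals 1.

### 2.2 Regular Scores

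Let $\xi$ be a nonnegative random vector, and put $R=\max_j\xi_j$ and $S=\xi/R$. We call $\xi$ *regular* if $xP(R>x,\ S\in\cdot)$ converges weakly to a finite nonzero measure $\mu$. This is multivariate regular variation with index one.

It implies (Resnick, 2007, Chapter 6) that for continuous $\psi$ and continuous $h\ge0$ homogeneous of degree one,
$$x\,E[\psi(S);\,h(\xi)>x]\to\int\psi h\,d\mu. \tag{1}$$
Put $\ell(h)=\int h\,d\mu$. Applying (1) to a minimum gives, when $\ell(h_1),\ell(h_2)>0$,
$$\chi\big(h_1(\xi),h_2(\xi)\big)=\int\min\Big(\frac{h_1}{\ell(h_1)},\frac{h_2}{\ell(h_2)}\Big)d\mu. \tag{2}$$

Now take detectors $Y_1,\dots,Y_k$ whose reciprocal ranks $X=(X_1,\dots,X_k)$ are regular. A *regular ensemble* is a further score $F$ such that $(X_0,X_1,\dots,X_k)$ is regular, where $X_0=X_F$. We write $\mu$ for the measure of this vector and $s=(s_0,\dots,s_k)$ for its coordinates, so that $\int s_j\,d\mu=1$.

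Every $F=h(X)$ with $h$ as above and $\ell(h)>0$ is a regular ensemble, with $s_0=h(s)/\ell(h)$. Means, medians and maxima of ranks all order observations by such an $h$. We do not require monotonicity, and the ensemble may depend on the law of the detectors.

## 3 Anomaly Score Combination

### 3.1 The Guarantee of an Ensemble

Let $\mathcal C$ be a family of disjoint clusters of detectors. For each $c\in\mathcal C$, fix a nonempty compact convex set $\Delta_c$ of probability vectors on $c$. We compare an ensemble with the best cluster:
$$B(T)=\max_{c\in\mathcal C}\ \min_{w\in\Delta_c}\ \sum_{j\in c}w_j\,\chi(T,Y_j).$$
If $\Delta_c$ is the whole simplex, a cluster is judged by its worst member. If $\Delta_c$ contains only equal weights, it is judged by its average member.

The *guarantee* $G(F)$ is the largest $g$ such that $\chi(T,F)\ge gB(T)$ for every ground truth $T$ for which these limits exist. The truth may involve additional randomness and need not be regular.

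For $w\in\Delta=\prod_c\Delta_c$, define
$$h_w(s)=\max_{c\in\mathcal C}\sum_{j\in c}w_js_j,\qquad H_w=h_w(X),\qquad \ell^*=\min_{w\in\Delta}\ell(h_w).$$
Thus $H_w$ takes a harmonic mean of ranks within each cluster, and then the most extreme value across clusters. The number $\ell^*\in[1,|\mathcal C|]$ depends only on the detectors. It can be read as the effective number of clusters.

**Theorem 1.** *For every regular ensemble $F$,*
$$G(F)=\max\{g\ge0:\ s_0\ge g\,h_w(s)\ \ \mu\text{-a.e., for some }w\in\Delta\}. \tag{3}$$
*Moreover, $G(F)\le1/\ell^*$. Equality holds if and only if $F$ is tail equivalent to some $H_w$ with $w\in\Delta$ and $\ell(h_w)=\ell^*$.*

So the two-level design of Davidow and Matteson is forced by this criterion, but with the harmonic mean at the inner level. With singleton clusters the optimal rule is the maximum rank, in analogy with Shtarkov's (1987) normalized maximum likelihood.

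### 3.2 One Cluster

With a single cluster, $\ell(h_w)=1$ for every $w$. Theorem 1 then gives the following.

**Corollary.** *A regular ensemble satisfies $\chi(T,F)\ge\min_j\chi(T,Y_j)$ for every ground truth if and only if it is tail equivalent to $\sum_jw_jX_j$ for some probability vector $w$. In that case $\chi(T,F)\ge\sum_jw_j\chi(T,Y_j)$.*

The characterization holds separately for each law of the detectors. No procedure that first learns their similarities can produce another such regular ensemble.

Formula (3) also evaluates the alternatives. Suppose that, in the detector coordinates, the support of $\mu$ meets every axis. Then the arithmetic mean and the geometric mean ($k\ge2$) and the median ($k\ge3$) have guarantee zero, because their functions $h$ vanish on the axes.

## 4 Cluster Models

The least favorable truths in Theorem 1 are adversarial. We now show that the mean rank also fails against natural ones.

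### 4.1 Student $t$ Clusters

Take any fixed number of independent clusters, each of size $m\ge2$. Detector $j$ in cluster $c$ is
$$Y_{cj}=|Z_{cj}|\sqrt{\nu/V_c},$$
where the $Z_{cj}$ are standard normal, the $V_c$ are $\chi^2_\nu$, and all are independent. The *scale truth* is $\max_cV_c^{-1/2}$. The *norm truth* is the Euclidean norm of $(Y_{cj})$.

We compare three ensembles, each of which takes the most extreme value across clusters. Within a cluster:

- $F_{\rm one}$ uses the rank of the first detector;
- $F_{\rm mean}$ uses the arithmetic mean of the ranks, with any fixed positive weights common to all clusters;
- $F_{\rm harm}$ uses the equally weighted harmonic mean of the ranks counted from the top.

**Theorem 2.** *For every $m\ge2$:*

(a) *If $\nu>2$, then $\chi(T,F_{\rm mean})<\chi(T,F_{\rm one})$ for both truths.*

(b) *If $\nu=2$, then $\chi(T,F_{\rm mean})=\chi(T,F_{\rm one})$ for both truths.*

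(c) *If $1\le\nu<2$, then $\chi(T,F_{\rm mean})>\chi(T,F_{\rm one})$ for the scale truth.*

(d) *For every $\nu>0$ and both truths, $\chi(T,F_{\rm harm})\ge\chi(T,F_{\rm one})$, and $\chi(T,F_{\rm harm})\to1$ as $m\to\infty$.*

The members of a cluster are equally accurate and conditionally independent, which is the usual setting in which averaging helps. Yet for $\nu>2$, any number of them does worse than one.

The simulation of Davidow and Matteson has four clusters, $m=3$, $\nu=2.1$ and the norm truth. With the true clusters and the noise detectors removed, the limiting values are as follows.

| Rule within clusters | $\chi$ | $\theta_{\rm frac}$ |
|---|---|---|
| Mean rank | $<0.605$ | $<1.38$ |
| One detector | $0.6047$ | $1.378$ |
| Harmonic mean rank | $>0.986$ | $>49$ |

Theorem 2 follows from a result on normal variables. For $a_1,\dots,a_m>0$, let
$$M=\Big(\sum_{j=1}^m(a_j/|Z_j|)^\nu\Big)^{-1/\nu}.$$
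At $\nu=2$, the classical stability of the Lévy law says that
$$M\overset d=|Z|/(a_1+\dots+a_m). \tag{4}$$

**Theorem 3.** *Let $m\ge2$.*

(a) *If $\nu>2$, then $M\overset d=\Theta|Z|$, where $\Theta>0$ is bounded, nondegenerate and independent of $Z$.*

(b) *If $1\le\nu<2$, then $P(M>x)=P(|Z|>x\lambda(x))$ for a strictly increasing function $\lambda$ on $(0,\infty)$.*

By (a), the mean rank behaves in the tail exactly like one detector multiplied by independent noise.

### 4.2 Survival Clayton Clusters

A survival Clayton cluster has $X_j=(1+E_j/V)^{1/\theta}$, where the $E_j$ are standard exponential, $V$ is gamma with shape $1/\theta$, and all are independent. Take the truth $T=1/V$.

**Proposition 4.** *In this model, $\chi(T,h(X))\ge\chi(T,Y_1)$ for every continuous, nondecreasing $h\ge0$ that is homogeneous of degree one and not identically zero.*

This is a short consequence of the closure theorem of Block and Savits (1976). It shows that the model used to define the quadrant similarity cannot display the failure in Theorem 2.

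## 5 Discussion

**Comparison with a fixed threshold.** The limit $q\uparrow1$ is essential to Theorem 1. Fix $q\ge1/2$, and suppose the ensemble's flagged set differs from that of every member. Place the anomalies at random among the observations that the ensemble does not flag. The ensemble then has precision zero, while every member has positive precision.

**Comparison with the reported AUC.** Davidow and Matteson report a high AUC for their ensemble at an anomaly fraction of 3%. That is a different criterion at a fixed fraction, and our limits do not contradict it. We give no rate of convergence, and we do not treat the shape component of their measure. We also leave the mean rank open for $\nu<1$, and for the norm truth when $\nu<2$.

**Comparison with known laws.** Theorem 3(a) says that $|Z|^{-\nu}$ is weakly stable in the sense of Kucharczak and Urbanik (1986); see Jasiulis-Gołdyn et al. (2019) for related examples. We have not seen this family identified before. Part (b) compares Gaussian measures of dilates, in the spirit of Latała and Oleszkiewicz (1999), for sets that are not convex.

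---

# Appendix

## A Proof of Theorem 1

**Lower bound.** Suppose $s_0\ge gh_w$ almost everywhere. Integrating gives $1\ge g\ell(h_w)\ge g$. Fix a cluster $c$ and put $D=\sum_{j\in c}w_jX_j$. By concavity of the minimum, and since $g\le1$,
$$g\sum_{j\in c}w_j\min(X_T,X_j,x)\le\min(X_T,gD,x)\le\min(X_T,X_0,x)+\big(\min(gD,x)-X_0\big)_+ .$$
The last term has expectation $\int_0^xP(X_0\le y<gD)\,dy$. Its integrand equals $P(\max(X_0,gD)>y)-P(X_0>y)$, which is $o(1/y)$ by (1). So this expectation is $o(\log x)$. Also,
$$E\min(X_T,X_j,x)=1+\int_1^xP(X_T>y,\ X_j>y)\,dy=(\chi(T,Y_j)+o(1))\log x,$$
and likewise for $X_0$. Dividing by $\log x$ gives $\chi(T,F)\ge g\sum_{j\in c}w_j\chi(T,Y_j)$ for every $c$. Hence $G(F)\ge g$.

**Upper bound.** Let $R$ and $S$ belong to $(X_0,\dots,X_k)$. Take a continuous $\psi$ with $0\le\psi\le1$ and $\tau=\int\psi\,d\mu<1$. Given the scores, let $I$ be Bernoulli with mean $\psi(S)$. Let $X^*$ be an independent standard Pareto variable, and set
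$$T=\max\{IR,\ (1-\tau)X^*\}.$$
This variable has a continuous law and $xP(T>x)\to1$. Hence $X_T/T\to1$ as $T\to\infty$. Since $R\ge X_j$,
$$P(T>x,\ X_j>x)=E[\psi(S);\,X_j>x]+O(x^{-2}).$$
By (1), $\chi(T,Y_j)=\int\psi s_j\,d\mu$ and $\chi(T,F)=\int\psi s_0\,d\mu$.

Let $g=G(F)$, fix $c$, and put $f_w=s_0-g\sum_{j\in c}w_js_j$. After rescaling $\psi$, we have shown that
$$\max_{w\in\Delta_c}\int\psi f_w\,d\mu\ge0\qquad\text{for every continuous }\psi\ge0 .$$
The $f_w$ are uniformly bounded, so approximation in $L^1(\mu)$ extends this to every bounded measurable $\psi\ge0$.

The set $\{f_w:w\in\Delta_c\}$ is compact and convex in $L^1(\mu)$. If it missed the closed cone of nonnegative functions, strict separation would give a bounded $\psi\ge0$ violating the last display. Hence some $f_w\ge0$ almost everywhere. Choosing such weights in every cluster proves (3).

**Optimality.** Integrating $s_0\ge G(F)h_w$ gives $1\ge G(F)\ell(h_w)\ge G(F)\ell^*$. Thus $G(F)=1/\ell^*$ forces $\ell(h_w)=\ell^*$ and $s_0=h_w/\ell^*$ almost everywhere. By (3), these two conditions are also sufficient. By (2), the identity $s_0=h_w/\ell(h_w)$ is equivalent to $\chi(F,H_w)=1$. ∎

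## B Proof of Theorem 3(a)

Put $\beta=2/\nu\in(0,1)$. We first take $m=2$, with coefficients $a,b$.

**Step 1: an Abel transform.** Let $Q=M^2/2$, and let $u=(aM/|Z_1|)^\nu\in(0,1)$ be the share of the first summand. Then
$$Z_1^2/2=a^2Qu^{-\beta},\qquad Z_2^2/2=b^2Q(1-u)^{-\beta}.$$
These are independent gamma variables of shape $1/2$. Changing variables, $Q$ has density
$$f_Q(x)=\frac{\beta ab}{\pi}\int_0^1(u(1-u))^{-1-\beta/2}e^{-xN(u)}\,du,\qquad N(u)=a^2u^{-\beta}+b^2(1-u)^{-\beta}.$$
The function $N$ is strictly convex, with minimum
$$v_0=\big(a^{2/(1+\beta)}+b^{2/(1+\beta)}\big)^{1+\beta}.$$
For $v>v_0$, let $u_-<u_+$ solve $N(u)=v$, and define
$$\Omega(u)=u^{-1-\beta/2}(1-u)^{-1-\beta/2}(v-N(u))^{-1/2},\qquad J(v)=\frac{\beta ab}{\pi}\int_{u_-}^{u_+}\Omega(u)\,du .$$
Set $J=0$ below $v_0$. Since $e^{-xN}=\sqrt{x/\pi}\int_N^\infty e^{-xv}(v-N)^{-1/2}dv$, we get
$$f_Q(x)=\sqrt{x/\pi}\int_0^\infty e^{-xv}J(v)\,dv .$$

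We will show that $J$ is strictly increasing on $(v_0,\infty)$. Granting this, integration by parts gives
$$f_Q(x)=\int\sqrt{\frac{v}{\pi x}}\;e^{-xv}\;v^{-1/2}\,dJ(v).$$
The first two factors form the density of $Z^2/(2v)$. So $v^{-1/2}dJ(v)$ is a probability law with support $[v_0,\infty)$. If $W$ has this law and is independent of $Z$, then $M\overset d=W^{-1/2}|Z|$, as required.

**Step 2: analyticity.** Use principal branches on $\operatorname{Im}u>0$. Write $\arg u=\phi$ and $\arg(1-u)=-\phi'$, so that $\sigma=\phi+\phi'<\pi$. The function $\sin t/t$ decreases on $(0,\pi)$. The law of sines therefore gives $|u|=\sin\phi'/\sin\sigma\ge\phi'/\sigma$.

Suppose that $N(u)$ is real and positive. Taking the imaginary part of $e^{-i\beta\phi'}N(u)$ gives
$$\frac{a^2}{N(u)}=|u|^\beta\,\frac{\sin\beta\phi'}{\sin\beta\sigma}\ge\Big(\frac{\phi'}{\sigma}\Big)^{1+\beta}.$$
By symmetry, $b^2/N(u)\ge(\phi/\sigma)^{1+\beta}$. Taking $(1+\beta)$-th roots and adding yields $N(u)\le v_0$.

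Hence for $v>v_0$, the function $v-N$ avoids $(-\infty,0]$, and $\Omega$ is analytic in the upper half-plane. It is $O(|u|^{-2-\beta})$ at infinity.

**Step 3: boundary values.** On $(u_-,u_+)$ the function $\Omega$ is positive. On $(0,u_-)$ and $(u_+,1)$ it is purely imaginary. Its singularities at $u_\pm$ are of inverse square root type.

For $y>0$, put
$$\delta=\pi(1-\beta),\qquad \rho=a^{-2}y^\beta\big(v-b^2(1+y)^{-\beta}\big).$$
Here $\rho>0$, because $v>v_0>b^2$. Then $v-N(-y+i0)=a^2y^{-\beta}e^{i\delta}(1+\rho e^{-i\delta})$, and so
$$\Omega(-y+i0)=\frac{i\,(1+\rho e^{-i\delta})^{-1/2}}{a\,y\,(1+y)^{1+\beta/2}} .$$
Define $\kappa(\rho)=\operatorname{Im}(1+\rho e^{-i\delta})^{-1/2}$. It is positive and bounded, and it is $O(\rho)$ at zero.

As $u\to0$ we have $(u\Omega(u))^2\to-a^{-2}$. The last display fixes the sign, so $u\Omega(u)\to-i/a$. A small clockwise semicircle above $0$ therefore contributes $-\pi/a$ in the limit. The reflection $u\mapsto1-\bar u$ gives the corresponding statements at $1$ and on $(1,\infty)$, with $a$ and $b$ exchanged.

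Taking real parts in Cauchy's theorem now gives
$$J(v)=\beta(a+b)+bK_{a,b}(v)+aK_{b,a}(v),\qquad K_{a,b}(v)=\frac\beta\pi\int_0^\infty\frac{\kappa(\rho)\,dy}{y(1+y)^{1+\beta/2}} .$$

**Step 4: monotonicity.** Differentiating the definition of $\rho$,
$$y\,\frac{\partial\rho}{\partial y}=\beta\Big[\rho+\frac{b^2}{a^2}\Big(\frac y{1+y}\Big)^{1+\beta}\Big]>0 .$$
So we may use $\rho\in(0,\infty)$ as the variable of integration:
$$K_{a,b}(v)=\frac1\pi\int_0^\infty\frac{\kappa(\rho)\,d\rho}{(1+y)^{1+\beta/2}\Big[\rho+\frac{b^2}{a^2}\big(\frac y{1+y}\big)^{1+\beta}\Big]} .$$
At fixed $\rho$, the value $y$ strictly decreases as $v$ increases, and the denominator increases with $y$. Hence $K_{a,b}$ and $J$ are strictly increasing. This settles $m=2$.

**Step 5: induction.** For $m>2$, the sum of the first $m-1$ terms has the law of $(\Theta'|Z|)^{-\nu}$. Condition on $\Theta'$ and apply the case $m=2$ with $a=1/\Theta'$ and $b=a_m$. The resulting factor is conditionally nondegenerate, hence nondegenerate, and it is at most $1/a_m$. ∎

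## C Proof of Theorem 3(b)

Let $\varphi$ be the standard normal density and $\bar\Phi$ its survival function. For a positive variable $M$ with a continuous law and full support, define $\lambda_M$ by $P(M>x)=2\bar\Phi(x\lambda_M(x))$. It is constant when $M$ is a multiple of $|Z|$.

By induction it suffices to prove the following. If $\lambda_M$ is nondecreasing, $Z$ is independent of $M$, and $a>0$, then
$$M'=\big(M^{-\nu}+(a/|Z|)^\nu\big)^{-1/\nu}$$
has $\lambda_{M'}'>0$. Rescaling $M$ and $a$, we need only check this at $x=1$. With $\zeta=\lambda_{M'}(1)$, the claim is that the density of $M'$ satisfies
$$f_{M'}(1)>2\zeta\varphi(\zeta). \tag{5}$$

**Step 1: a formula for the density.** For $z>a$, put
$$x(z)=\big(1-(a/z)^\nu\big)^{-1/\nu},\qquad p(z)=P(M>x(z)),$$
and set $p(z)=0$ for $z\le a$. The function $x(z)$ decreases from $\infty$ to $1$. Let $\eta(z)=z^\nu(z^2-1-\nu)$.

The density of $(a/|Z|)^\nu$ is smooth on $\mathbb R$. Its logarithmic derivative at $(a/z)^\nu$ is $\eta(z)/(\nu a^\nu)$. Differentiating the convolution therefore gives
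$$P(M'>1)=Ep,\qquad f_{M'}(1)=a^{-\nu}E[\eta p],$$
where functions inside an expectation are evaluated at $|Z|$.

We record two facts about $\eta$. It first decreases and then increases on $(0,\infty)$. Also, $E[\eta;\,|Z|>t]=2t^{1+\nu}\varphi(t)\ge0$ for every $t\ge0$, so
$$E[\eta g]\ge0\quad\text{for every bounded nondecreasing }g\ge0. \tag{6}$$

**Step 2: reduction to two normal variables.** Choose $b>0$ so that $p_b(z)=2\bar\Phi(bx(z))1\{z>a\}$ satisfies $Ep_b=Ep$. We claim that $E[\eta(p-p_b)]\ge0$.

Assume $p\ne p_b$, and write $p-p_b=d_+-d_-$ for the positive and negative parts. Since $\lambda_M(x(z))$ is nonincreasing in $z$, there is $z^*>a$ such that $d_-$ vanishes above $z^*$ and $d_+$ vanishes below it.

If $\eta(z^*)\ge\eta(a)$, then $(\eta-\eta(z^*))(p-p_b)\ge0$ everywhere, and the claim follows.

Otherwise $\eta\le\eta(a)$ on $(a,z^*)$, so it suffices to show that $E[(\eta-\eta(a))d_+]\ge0$. We have
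$$d_+(z)=\int_0^b x(z)\,g_t(z)\,dt,\qquad g_t(z)=2\varphi(tx(z))\,1\{z>a,\ \lambda_M(x(z))<t\},$$
and each $g_t$ is bounded and nondecreasing. For $z>a$,
$$\eta(z)-\eta(a)=x(z)^{-\nu}\eta(z)+a^\nu(z^2-a^2)\ge x(z)^{-\nu}\eta(z).$$
Therefore $E[(\eta-\eta(a))\,x\,g_t]\ge E[\eta\,x^{1-\nu}g_t]$. Since $\nu\ge1$, the function $x^{1-\nu}g_t$ is bounded and nondecreasing. By (6) the right side is nonnegative, and integrating over $t$ proves the claim.

Thus replacing $M$ by $|Z_2|/b$ preserves $\zeta$ and does not increase $f_{M'}(1)$. It remains to prove (5) in that case.

**Step 3: a chord comparison.** Use the coordinates $y_j=Z_j^{-2}$, and put $\beta=2/\nu>1$. The event $\{M'>1\}$ is the region $D$ of the open quadrant under the curve
$$u\mapsto\big(u^\beta/a^2,\ (1-u)^\beta/b^2\big),\qquad 0<u<1.$$
This curve is the graph of a strictly convex decreasing function. Along it, the convex function $n(y)=1/y_1+1/y_2=Z_1^2+Z_2^2$ equals the function $N(u)$ of Appendix B.

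For $v>v_0$, draw the line through the two points of the curve where $n=v$. Let $L_v$ be the triangle under this line. As $v\downarrow v_0$, it tends to the triangle under a tangent, which has smaller probability than $D$. As $v\to\infty$, it tends to a triangle containing $D$ with larger probability. Choose $v$ with $P(L_v)=P(D)$.

The set $L_v\setminus D$ lies in the convex hull of the arc between the two points, so $n\le v$ there. A point of $D\setminus L_v$ lies vertically below a point of the curve outside the open arc, so $n>v$ there. Hence
$$E[(n-2)1_D]-E[(n-2)1_{L_v}]=E[(n-v)(1_D-1_{L_v})]>0 .$$

Differentiating the Gaussian measure of a dilated set shows that $f_{M'}(1)=E[(n-2)1_D]$. In the same way, if $L_v=\{\alpha_1^2y_1+\alpha_2^2y_2<1\}$, then $E[(n-2)1_{L_v}]$ is the density at 1 of $(\alpha_1^2Z_1^{-2}+\alpha_2^2Z_2^{-2})^{-1/2}$. By (4) this variable is a multiple of $|Z|$. It exceeds 1 with probability $P(D)=2\bar\Phi(\zeta)$, so its density at 1 is $2\zeta\varphi(\zeta)$. This proves (5). ∎

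## D Proofs for the Cluster Models

For a positive variable $\xi$ with finite mean, put $\Pi(\xi)=E\min(1,\xi/E\xi)$.

**Lemma.** *Let $\xi$ have a positive density near its mean.*

(i) *If $\Theta>0$ is independent of $\xi$, bounded and nondegenerate, then $\Pi(\Theta\xi)<\Pi(\xi)$.*

(ii) *Suppose the density is positive on $(0,\infty)$. If $g>0$ is continuous and increasing with $g(x)/x$ nonincreasing, then $\Pi(g(\xi))\ge\Pi(\xi)$. The inequality is strict if $g(x)/x$ strictly decreases.*

**Proof.** Normalize all means to one. For (i), the function $t\mapsto E\min(1,t\xi)$ is concave, and strictly concave near $t=1$. Apply Jensen's inequality.

For (ii), there is a fixed point $x_0$ with $g(x)\ge x$ below it and $g(x)\le x$ above it. If $x_0\ge1$, then $\min(1,g(x))\ge\min(1,x)$ for all $x$. If $x_0<1$, then $(g(x)-1)_+\le(x-1)_+$ for all $x$, and we use $\Pi(\xi)=1-E(\xi-1)_+$. When $g(x)/x$ strictly decreases, the first inequality is strict on $x<1$ and the second on $x>1$. ∎

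We use two standard facts (Resnick, 2007; Kulik and Soulier, 2020).

- *Breiman's lemma.* Suppose $xP(r>x)\to c_0\in(0,\infty)$, and let $A\ge0$ be a nonzero random vector, independent of $r$, with a finite moment of order above one. Then $rA$ is regular, with $\ell(h)=c_0Eh(A)$.
- Independent regular vectors are jointly regular, and their measures add, each on its own block of coordinates.

Changing a vector by $o$(its norm), as the norm tends to infinity, does not change its measure.

**Proof of Theorem 2.** In one cluster, let $r=(\nu/V)^{\nu/2}$, whose tail is asymptotic to a multiple of $1/x$. The reciprocal rank of detector $j$ is asymptotic to a constant times $Y_j^\nu=r|Z_j|^\nu$. Apply Breiman's lemma to
$$r\,\big(|Z_1|^\nu,\dots,|Z_m|^\nu,\ \|\mathbf Z\|^\nu,\ 1\big),\qquad \mathbf Z=(Z_1,\dots,Z_m).$$
Each truth and each ensemble orders observations by a continuous homogeneous function of these blocks. The clusters contribute equally to (2), so their number cancels, and
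$$\chi(T,F)=E\min\Big(\frac{\tau}{E\tau},\ \frac{\xi(\mathbf Z)}{E\xi(\mathbf Z)}\Big). \tag{7}$$
Here $\tau=1$ for the scale truth and $\tau=\|\mathbf Z\|^\nu$ for the norm truth. The function $\xi$ is $|Z_1|^\nu$ for $F_{\rm one}$, and $\sum_j|Z_j|^\nu$ for $F_{\rm harm}$. For $F_{\rm mean}$ it is $M^\nu$, where the $a_j^\nu$ are the weights.

The direction $\omega=\mathbf Z/\|\mathbf Z\|$ is independent of $\|\mathbf Z\|$. So (7) equals $\Pi(\xi(\mathbf Z))$ for the scale truth, and $\Pi(\xi(\omega))$ for the norm truth.

For $\nu\ge2$, Theorem 3(a) and (4) give $M(\mathbf Z)\overset d=\Theta|Z_1|$, with $\Theta$ constant exactly when $\nu=2$. Equivalently,
$$\|\mathbf Z\|\,M(\omega)\overset d=\|\mathbf Z\|\,\Theta|\omega_1| .$$
The characteristic function of $\log\|\mathbf Z\|$ has no zeros, because the gamma function has none. We may therefore cancel $\|\mathbf Z\|$, which gives $M(\omega)\overset d=\Theta|\omega_1|$. Part (b) follows at once, and part (a) follows from Lemma (i).

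For (c), let $\Psi(x)=x\lambda(x)$. By Theorem 3(b), $M\overset d=\Psi^{-1}(|Z|)$, and $\Psi^{-1}(z)/z$ strictly decreases. Apply Lemma (ii) to $|Z|^\nu$.

For (d), the inequality follows from (7) by concavity of the minimum and symmetry. As $m\to\infty$, both arguments of the minimum in (7) tend to 1 in $L^1$, by the law of large numbers. ∎

**The table.** For $m=3$, the variable $|\omega_1|$ is uniform on $(0,1)$. Hence
$$\chi(T,F_{\rm one})=1-\frac{\nu}{1+\nu}(1+\nu)^{-1/\nu}=0.6047\ldots\quad\text{at }\nu=2.1 .$$
The variable $\sum_j|\omega_j|^{2.1}$ lies in $[3^{-0.05},1]$ and has mean $3/3.1$. A mean absolute deviation is at most half the range, so
$$1-\chi(T,F_{\rm harm})\le\frac14\,(1-3^{-0.05})\,\frac{3.1}{3}<0.014 .$$

**Proof of Proposition 4.** Breiman's lemma with $r=V^{-1/\theta}$ gives
$$\chi(T,h(X))=\Pi(M^{1/\theta}),\qquad \chi(T,Y_1)=\Pi(E_1^{1/\theta}),$$
where now $M=h(E_1^{1/\theta},\dots,E_m^{1/\theta})^\theta$. This $M$ is a nondecreasing function of $(E_1,\dots,E_m)$, homogeneous of degree one. It has a continuous law with full support on $(0,\infty)$.

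Block and Savits (1976) show that $E\,g(E_1)\le\{E\,g(E_1/\alpha)^\alpha\}^{1/\alpha}$ for nondecreasing $g\ge0$ and $0<\alpha<1$. Applying this one coordinate at a time to $1\{M>x\}$ gives $P(M>x)^\alpha\le P(M>\alpha x)$.

So $\Lambda(x)=-\log P(M>x)$ has $\Lambda(x)/x$ nondecreasing. Since $M\overset d=\Lambda^{-1}(E_1)$, Lemma (ii) applied to $E_1^{1/\theta}$ completes the proof. ∎

## References

Aggarwal, C. C. and Sathe, S. (2015). Theoretical foundations and algorithms for outlier ensembles. *SIGKDD Explorations* 17.

Barbe, P., Fougères, A.-L. and Genest, C. (2006). On the tail behavior of sums of dependent risks. *ASTIN Bulletin* 36.

Bedő, J. and Ong, C. S. (2016). Multivariate Spearman's rho for aggregating ranks using copulas. *Journal of Machine Learning Research* 17.

Block, H. W. and Savits, T. H. (1976). The IFRA closure problem. *Annals of Probability* 4.

Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

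Cormack, G. V., Clarke, C. L. A. and Büttcher, S. (2009). Reciprocal rank fusion outperforms Condorcet and individual rank learning methods. *Proceedings of SIGIR*.

Davidow, M. and Matteson, D. S. (2021). Copula quadrant similarity for anomaly scores. arXiv:2101.02330.

Janßen, A., Neblung, S. and Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. *Extremes* 26.

Jasiulis-Gołdyn, B. H., Misiewicz, J. K., Omey, E. and Wesołowski, J. (2019). How exceptional is the extremal Kendall and Kendall-type convolution. arXiv:1912.13453.

Kucharczak, J. and Urbanik, K. (1986). Transformations preserving weak stability. *Bulletin of the Polish Academy of Sciences, Mathematics* 34.

Kulik, R. and Soulier, P. (2020). *Heavy-Tailed Time Series*. Springer.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Annals of Probability* 27.

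Mattei, P.-A. and Garreau, D. (2025). Are ensembles getting better all the time? *Journal of Machine Learning Research* 26.

Rayana, S. and Akoglu, L. (2016). Less is more: building selective anomaly ensembles. *ACM Transactions on Knowledge Discovery from Data* 10.

Resnick, S. I. (2007). *Heavy-Tail Phenomena*. Springer.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proceedings of the National Academy of Sciences* 116.
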